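# The Limits of Gaussian Mixing: Additive Noise Matches Private Sketches at Equal Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian sketch of a dataset is differentially private through its own randomness, and recent work reports that it gives more accurate estimators than adding noise to the Gram matrix. We compare the two releases at equal Rényi differential privacy (RDP). For **every** estimator of a $d\times d$ Gram matrix computed from a $k$-row sketch, some estimator computed from the Gaussian mechanism is as accurate on **every** dataset, up to a negligible additive term. This holds for squared Frobenius error and for scale-invariant log-determinant error. The privacy budgets agree up to a factor $1+o(1)$ once $k\gg\log^2 d$, and this constant is optimal. No simulation argument can explain the result, since for $k\ll d$ the sketch is not a post-processing of that Gaussian mechanism. For least squares, we give an explicit estimator from the Gaussian mechanism that has a smaller RDP curve than sketch-and-solve and asymptotically no larger risk on any dataset.

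## 1 Introduction

Private regression, principal component analysis and covariance estimation all use a dataset $X\in\mathbb R^{n\times d}$ through its Gram matrix. There are two standard ways to release this matrix. The first is a noisy sketch, introduced by Blocki et al. (2012) and named the *Gaussian mixing mechanism* by Lev et al. (2025):
$$\mathcal M(X)=\mathsf SX+\sigma\xi,\qquad \mathsf S\sim\mathcal N(0,I_{k\times n}),\quad \xi\sim\mathcal N(0,I_{k\times d}).\tag{GaussMix}$$
Its rows are independent samples from $\mathcal N(0,\Sigma_X)$, where $\Sigma_X=X^\top X+\sigma^2I$. The second is the *Gaussian mechanism*,
$$\mathcal G_\tau(X)=\Sigma_X+\tau\mathsf G,$$
where $\mathsf G$ is a symmetric Gaussian matrix. The shift $\sigma^2I$ is public and is included for convenience.

Lev et al. (2025) computed the RDP curve of GaussMix. In their experiments, regression on the sketch outperformed AdaSSP (Wang, 2018), which uses the Gaussian mechanism. They left the comparison of the two *releases* open, noting that their utilities could be very different. So does mixing provide accuracy that additive noise cannot, or does one estimator merely use its release better than the other?

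**Intuition.** If $\Sigma_X\succeq\gamma I$, one row of the sketch carries Fisher information at most $1/(2\gamma^2)$ in each direction. This is also the precision that the Gaussian mechanism gets for the privacy cost of one row. For fixed $d$ and large $k$, that settles the comparison. In high dimension it does not, because good estimators are heavily biased and exploit structure such as sparsity or low rank.

We instead exchange rows for Gaussian precision one at a time, under an arbitrary prior. Each exchange has an error that measures how far the next row is from Gaussian, given what has been observed. We bound this error by the accuracy gained from that same row. Its only effect is then a small shift in precision.

**Contributions.**

- **Domination of all estimators.** Every sketch estimator of $\Sigma_X$ is matched, on all datasets at once, by an estimator from the Gaussian mechanism at asymptotically the same privacy (Theorem 1). A converse shows that the constant is optimal. The bounds are explicit and depend on $d$ only logarithmically.
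- **Separation from post-processing.** Simulating even one row of the sketch requires noise $\tau=O(\gamma/\sqrt d)$, whereas equal privacy means $\tau=\gamma\sqrt{2/k}$ (Proposition 4).
- **Private least squares.** Solving the noisy normal equations with a self-calibrated ridge matches the LinearMixing algorithm of Lev et al. (2025), for every quadratic loss and every fixed ratio $k/d>1$ (Theorem 2).
- **Arbitrary targets.** Every polynomial of degree $o(k)$ in the sketch has a counterpart, at asymptotically the same privacy, with exactly the same mean and no larger covariance (Theorem 3).

**Organization of the Paper.** Sections 2 and 3 cover related work and preliminaries. Section 4 compares the two releases, and Section 5 treats least squares and other targets. Complete proofs are in the appendices.

## 2 Related Work

Sheffet (2017, 2019) developed private regression from Gaussian sketches. Lev et al. (2026a) use sketches inside an iterative method that also releases noisy gradients, and Lev et al. (2026b) study faster sketches. Additive noise on the Gram matrix is analyzed by Dwork et al. (2014) and Wang (2018). The comparisons in this literature concern error bounds or experiments for particular estimators.

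In statistics, the two releases are the Wishart and Wigner models. Their noise laws are close in total variation when $k\gg d^3$ and far apart when $k\ll d^3$ (Jiang and Li, 2015; Bubeck et al., 2016). Brennan and Bresler (2019) and Bresler and Harbuzova (2025) give reductions between their sparse rank-one versions in parts of the range $k\gtrsim d$. Limiting mean squared errors are known for low-rank signals with product priors (Deshpande and Montanari, 2014; Miolane, 2017). Theorem 1 allows any rank, any prior, and $k\ll d$.

Our proof uses the I-MMSE identity of Guo et al. (2005) and the HSI inequality of Ledoux et al. (2015). The idea of controlling the non-Gaussianity of the next observation through increments of information or estimation error comes from Reeves and Pfister (2019), who used it for compressed sensing. Theorem 2 uses the resolvent equation of Pastur (1972). The coefficient comparison behind Theorem 3 is related to the low-degree testing calculations of Bandeira et al. (2020) and Kunisky (2021).

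## 3 Preliminaries

**Basic Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The matrix $\mathsf G$ is standard Gaussian on the symmetric matrices with the Frobenius inner product. Its diagonal entries have variance $1$, and its other entries have variance $1/2$. Estimators may be randomized.

**Differential Privacy.** Datasets have any number of rows, each of norm at most $1$. Neighbors differ by zeroing one row. A mechanism is $(\alpha,\varepsilon(\alpha))$-RDP if its output laws on neighbors have Rényi divergence of order $\alpha$ at most $\varepsilon(\alpha)$ (Mironov, 2017).

Let $\overline\lambda_{\min}\ge0$ be a known lower bound on $\lambda_{\min}(X^\top X)$, and put $\gamma=\sigma^2+\overline\lambda_{\min}$. We call $X$ *admissible* if $\Sigma_X\succeq\gamma I$. When $\overline\lambda_{\min}=0$, every dataset is admissible.

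**Proposition 1** (Lev et al., 2025, Lemma 1). *On admissible datasets, GaussMix is $(\alpha,\varphi(\alpha;k,\gamma))$-RDP for $1<\alpha<\gamma$, where*
$$\varphi(\alpha;k,\gamma)=\frac{k}{2(\alpha-1)}\Big[\alpha\log\Big(1-\frac1\gamma\Big)-\log\Big(1-\frac\alpha\gamma\Big)\Big].$$

This curve is essentially exact: for $\|x\|=1$, the covariances $\gamma I+xx^\top$ and $\gamma I$ give divergence $\varphi(\alpha;k,\gamma+1)$.

**Gaussian mechanism.** Since $\|xx^\top\|_F\le1$, the mechanism $\mathcal G_\tau$ is $(\alpha,\alpha/(2\tau^2))$-RDP for all $\alpha>1$, with no eigenvalue assumption. Put $\tau_k=\gamma\sqrt{2/k}$. Expanding the logarithms gives
$$\varphi(\alpha;k,\gamma)=\frac k{2(\alpha-1)}\sum_{j\ge2}\frac{\alpha^j-\alpha}{j\gamma^j}>\frac{k\alpha}{4\gamma^2}=\frac{\alpha}{2\tau_k^2}.\tag{1}$$
Thus the RDP curve of $\mathcal G_{\tau_k}$ lies below $\varphi$ at every order.

**Losses.** We consider an absolute loss and a relative loss:
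$$\ell_F(\Sigma,\widehat\Sigma)=\gamma^{-2}\|\widehat\Sigma-\Sigma\|_F^2,\qquad \ell_{\rm rel}(\Sigma,\widehat\Sigma)=\operatorname{tr}(\widehat\Sigma^{-1}\Sigma)-\log\det(\widehat\Sigma^{-1}\Sigma)-d.$$
The second is defined for $\widehat\Sigma\succ0$ and equals $2\,\mathrm{KL}(\mathcal N(0,\Sigma)\|\mathcal N(0,\widehat\Sigma))$. It is invariant under linear changes of the features, so it measures the multiplicative accuracy for which sketches are designed. For both losses, the Bayes estimator is the posterior mean.

We use two results from information theory.

**Proposition 2** (Guo et al., 2005). *Let $\mathsf x$ be a square-integrable random vector and $\mathsf y_s=s\mathsf x+\mathsf B_s$, with $\mathsf B$ an independent standard Brownian motion. Then $I(\mathsf x;\mathsf y_s)=\frac12\int_0^s\mathbb E\|\mathsf x-\mathbb E[\mathsf x\mid\mathsf y_u]\|^2\,du$.*

**Proposition 3** (Ledoux et al., 2015). *Let $\mathsf x$ be centered, with smooth positive density $p$. Suppose that the matrix field $T$ is a Stein kernel, meaning $\mathbb E[\mathsf x\,\phi(\mathsf x)]=\mathbb E[T(\mathsf x)\nabla\phi(\mathsf x)]$ for all smooth test functions $\phi$. Put $S^2=\mathbb E\|T(\mathsf x)-I\|_F^2$ and $J=\mathbb E\|\nabla\log p(\mathsf x)+\mathsf x\|^2$. Then*
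$$2\,\mathrm{KL}(p\,\|\,\mathcal N(0,I))\le S^2\log(1+J/S^2).$$

## 4 Comparing Gaussian Mixing with the Gaussian Mechanism

We first measure the value of one row in units of Gaussian precision. Normalize $\gamma=1$, and draw $\Sigma$ from a finitely supported prior on $\{I\preceq\Sigma\preceq\kappa I\}$. Given $\Sigma$, let $\mathsf z_1,\mathsf z_2,\ldots$ be independent $\mathcal N(0,\Sigma)$ vectors. Let $\mathsf Y_s=s\Sigma+\mathsf B_s$, where $\mathsf B$ is an independent standard Brownian motion in the symmetric matrices. Then $\mathsf Y_s/s$ is the Gaussian mechanism with $\tau^2=1/s$.

Let $\mathcal F_{j,s}$ be generated by $\mathsf z_1,\ldots,\mathsf z_j$ and $(\mathsf Y_u)_{u\le s}$, and put $\overline\Sigma_{j,s}=\mathbb E[\Sigma\mid\mathcal F_{j,s}]$. The Bayes risks for our two losses are
$$m_j(s)=\mathbb E\|\Sigma-\overline\Sigma_{j,s}\|_F^2,\qquad \psi_j(s)=\mathbb E\log\det\overline\Sigma_{j,s}-\mathbb E\log\det\Sigma.$$
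The gain from the next row and the non-Gaussianity of that row are
$$\Delta_j(s)=m_j(s)-m_{j+1}(s),\qquad K_j(s)=2\,\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\mathsf z_{j+1}\mid\mathcal F_{j,s})\,\big\|\,\mathcal N(0,\overline\Sigma_{j,s})\big).$$

**Lemma 1.** *These functions are Lipschitz in $s$ and have the following properties.*

1. *For almost every $s$, $\ \Delta_j=-\psi_j'+K_j'$.*
2. *For every $\Lambda\ge0$, $\ 0\le K_j\le\Lambda\Delta_j+e^{-\Lambda}m_j$.*
3. *We have $0\le\psi_j\le m_j/2$. For $j\le i$ and $s\le t$,*
$$\frac{m_j(s)-m_i(t)}{2\kappa^2}\le\psi_j(s)-\psi_i(t)\le\frac{m_j(s)-m_i(t)}2.$$

*Proof sketch.* Part 1 computes the mutual information between $\mathsf z_{j+1}$ and $\mathsf Y_s$ in two ways. For part 2, the updated posterior mean $\overline\Sigma_{j+1,s}$ is a Stein kernel for the conditional law of $\mathsf z_{j+1}$. The quantity $S^2$ in Proposition 3 is therefore at most $\Delta_j$ on average. Part 3 follows from the curvature of $\log\det$. Details are in Appendix A. ∎

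Neither the dimension nor the size of the prior's support appears in Lemma 1. This leads to our main result.

**Theorem 1.** *Let $k,d\ge1$, $\ \ell\in\{\ell_F,\ell_{\rm rel}\}$, $\ \zeta\in(0,1/2]$, and $\Lambda=\log\big((k+1)d^2/\zeta\big)$.*

*(a) Let $\tau=\sqrt2\,\gamma/(\sqrt k+4\Lambda)$. For every estimator $f$ there is an estimator $g$ such that, for all admissible $X$,*
$$\mathbb E\,\ell\big(\Sigma_X,g(\mathcal G_\tau(X))\big)\le\mathbb E\,\ell\big(\Sigma_X,f(\mathcal M(X))\big)+\zeta.$$

*(b) Let $\kappa\ge1$, suppose that $k_-=k-6\kappa\Lambda\sqrt k>0$, and let $\tau=\kappa\gamma\sqrt{2/k_-}$. For every estimator $g$ there is an estimator $f$ such that, whenever $\gamma I\preceq\Sigma_X\preceq\kappa\gamma I$,*
$$\mathbb E\,\ell\big(\Sigma_X,f(\mathcal M(X))\big)\le\mathbb E\,\ell\big(\Sigma_X,g(\mathcal G_\tau(X))\big)+\kappa^2\zeta.$$

*Proof sketch.* Without the term $K_j'$, Lemma 1 would say that one row is worth between $1/(2\kappa^2)$ and $1/2$ units of precision. We average $s$ against a density of width $\lambda$ and integrate $K_j'$ by parts. By part 2 of the lemma, this changes the exchange rate by only a factor $1+O(\Lambda/\lambda)$. Making $k$ exchanges with $\lambda\approx\sqrt k$ compares the Bayes risks under every finite prior. A minimax argument then gives one estimator for all datasets. Details are in Appendix B. ∎

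**Corollary 1.** *The Gaussian mechanism in Theorem 1(a) is $\big(\alpha,(1+4\Lambda/\sqrt k)^2\varphi(\alpha;k,\gamma)\big)$-RDP for $1<\alpha<\gamma$. Its minimax risk over any class of admissible datasets is at most that of GaussMix plus $\zeta$. The same holds for its Bayes risk under any prior on such datasets.*

This follows from (1) and Theorem 1(a). Taking $\zeta=(kd)^{-C}$ for any fixed $C$ makes the privacy factor $1+o(1)$ whenever $k\to\infty$ and $k\gg\log^2d$. In that range, no assumption of sparsity, low rank or graph structure lets the sketch gain an advantage in either loss.

**Tightness of Bound.** Fix $d$, set $\gamma=1$ and $\zeta=k^{-2}$, and take the uniform prior on $\{I,\ I+k^{-1/2}e_1e_1^\top\}$. Under $\ell_F$, the Bayes risk of $\mathcal G_\tau$ is $k^{-1}$ times a continuous, strictly increasing function of $k\tau^2$. By part (b) with $\kappa=1+k^{-1/2}$, the sketch matches $\mathcal G_\tau$ at $\tau=(1+o(1))\tau_k$. Hence part (a) fails for large $k$ if $\tau=c\,\tau_k$ with any fixed $c>1$.

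More generally, the two parts show that the releases are asymptotically equally accurate when $\|X^\top X\|=o(\sigma^2)$ and $k\gg\log^2d$. The sketch achieves this with $kd$ numbers in place of $d(d+1)/2$.

**Comparison to Existing Literature.** The reductions cited in Section 2 turn one observation into the other. No argument of that kind can prove Theorem 1 for $k\ll d$.

**Proposition 4.** *There is a universal constant $C$ with the following property. Let $\sigma^2=\gamma$, $\ d\ge C$, $\ k\ge1$, and $\tau\ge C\gamma/\sqrt d$. For every randomized map $\mathcal K$, there is a rank-one dataset $X$ for which $\mathcal K(\mathcal G_\tau(X))$ and $\mathcal M(X)$ have total variation distance at least $3/4$.*

The proof in Appendix C exhibits a task on which a short sketch wins: finding a unit vector whose squared correlation with a weak spike exceeds $20/d$. Some restriction on the loss in Theorem 1 is therefore necessary.

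## 5 Applications

The estimator in Theorem 1 is obtained nonconstructively. We now give explicit estimators for other targets.

### 5.1 Differentially Private Ordinary Least Squares

Apply both mechanisms to the joint matrix $[X,Y]\in\mathbb R^{n\times(d+1)}$. LinearMixing returns the least-squares solution $\theta_{\rm Lin}$ of the sketched problem. We compare it with the following estimator.

> **Algorithm 1** (SelfCalibratedRidge)
>
> **Input:** a dataset $(X,Y)$ and the GaussMix parameters $k,\sigma,\gamma$.
>
> 1. Release $\mathsf W=\mathcal G_{\tau_k}([X,Y])$, with blocks $\mathsf W_{XX}\in\mathbb R^{d\times d}$ and $\mathsf W_{XY}\in\mathbb R^d$.
> 2. Find the unique $\widehat r>-\lambda_{\min}(\mathsf W_{XX})$ with $\widehat r=\frac{\gamma^2}{k}\operatorname{tr}(\mathsf W_{XX}+\widehat rI)^{-1}$.
> 3. **Output** $\widehat\theta=(\mathsf W_{XX}+\widehat rI)^{-1}\mathsf W_{XY}$.

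The root in step 2 exists and is unique because the right side decreases from $\infty$ to $0$. One eigendecomposition and a scalar search compute it.

**Theorem 2.** *Algorithm 1 is $(\alpha,k\alpha/(4\gamma^2))$-RDP for all $\alpha>1$. For each $\nu\in(0,1)$ there is a constant $C_\nu$ such that the following holds when $k\ge C_\nu$ and $d\le(1-\nu)k$. For every admissible $[X,Y]$, every $H\succeq0$, and every $\theta_0\in\mathbb R^d$,*
$$\mathbb E\,\|H^{1/2}(\widehat\theta-\theta_0)\|^2\le\big(1+C_\nu k^{-1/4}\big)\,\mathbb E\,\|H^{1/2}(\theta_{\rm Lin}-\theta_0)\|^2.$$

The proof is in Appendix D. Taking $H=X^\top X$ and $\theta_0$ a least-squares solution compares the excess empirical risks. The constant does not depend on the condition number, the residual, or $\|\theta_0\|$.

The proof also shows where the sketch loses accuracy. Let $B=X^\top X+\sigma^2I$ and $\theta=B^{-1}X^\top Y$. The covariance of $\theta_{\rm Lin}$ is
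$$\frac{\|Y-X\theta\|^2+\sigma^2(1+\|\theta\|^2)}{k-d-1}\,B^{-1}.$$
The second-moment matrix of $\widehat\theta-\theta$ is at most $(2+o(1))\gamma^2(1+\|\theta\|^2)B^{-2}/(k-d)$. It has no residual term and decays faster with $B$.

LinearMixing chooses $\sigma$ from a private estimate of the smallest eigenvalue. Algorithm 1 can use the same estimate at the same privacy cost. Theorem 2 then applies conditionally, whenever that estimate is a valid lower bound.

### 5.2 Polynomial Estimators of Arbitrary Targets

**Theorem 3.** *Let $f$ be a vector-valued polynomial of degree at most $2m$ in the entries of the sketch, and let $\tau^2=2\gamma^2/(k+m-1)$. There is a polynomial $g$ of degree at most $m$ such that, for all admissible $X$,*
$$\mathbb E\,g(\mathcal G_\tau(X))=\mathbb E\,f(\mathcal M(X)),\qquad \operatorname{Cov}g(\mathcal G_\tau(X))\preceq\operatorname{Cov}f(\mathcal M(X)).$$

The proof is in Appendix E. Since the means agree, $g$ is at least as accurate as $f$ for every target and every convex quadratic loss, even if the loss depends on the dataset. The RDP is at most $1+(m-1)/k$ times $\varphi$, in every dimension. The theorem covers, for example, $o(k)$ steps of gradient descent with preset step sizes on a sketched quadratic objective.

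## 6 Discussion and Conclusion

For Gram matrix estimation with $k\gg\log^2d$, the randomness of a Gaussian sketch gives no asymptotic accuracy advantage over additive noise of equal privacy, in either absolute or relative loss. For large $k$, the same is true of sketch-and-solve regression. In that regime, an advantage over AdaSSP must come from how AdaSSP regularizes and spends its budget. Sketches keep two benefits: they compress the data, and short sketches can win under other losses.

Two limitations remain. First, for general targets we have not treated all estimators. Theorem 2 concerns LinearMixing, and Theorem 3 requires bounded degree. Hybrid methods that also release gradients are not covered. Second, the constants are not optimized, so the results do not determine which method is better at small $k$.

## Appendix A: Proof of Lemma 1

In all appendices we rescale the releases so that $\gamma=1$.

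**Part 3.** For $I\preceq A\preceq\kappa I$, the second derivative of $-\log\det$ at $A$ in direction $E$ is $\operatorname{tr}(A^{-1}EA^{-1}E)$. This lies between $\kappa^{-2}\|E\|_F^2$ and $\|E\|_F^2$.

Expand $\log\det\overline\Sigma_{i,t}$ around $\overline\Sigma_{j,s}$. By the martingale property, the linear term has mean zero and $\mathbb E\|\overline\Sigma_{i,t}-\overline\Sigma_{j,s}\|_F^2=m_j(s)-m_i(t)$. This gives the two-sided bound. The same argument with $\Sigma$ in place of $\overline\Sigma_{i,t}$ gives $0\le\psi_j\le m_j/2$.

**Part 1.** Write $\mathsf Z_j=(\mathsf z_1,\ldots,\mathsf z_j)$, and recall that $\mathsf Y_s$ is sufficient for $(\mathsf Y_u)_{u\le s}$. Conditional independence given $\Sigma$, and Proposition 2 applied to the posteriors, give
$$2I(\mathsf z_{j+1};\mathsf Y_s\mid\mathsf Z_j)=2I(\Sigma;\mathsf Y_s\mid\mathsf Z_j)-2I(\Sigma;\mathsf Y_s\mid\mathsf Z_{j+1})=\int_0^s\Delta_j(u)\,du.$$
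Given $\mathcal F_{j,s}$, the next row is centered with covariance $\overline\Sigma_{j,s}$. Its conditional differential entropy therefore satisfies
$$2h(\mathsf z_{j+1}\mid\mathcal F_{j,s})=d\log(2\pi e)+\mathbb E\log\det\Sigma+\psi_j(s)-K_j(s).$$
The mutual information above is the decrease of this entropy between $0$ and $s$. Hence
$$\int_0^s\Delta_j(u)\,du=\psi_j(0)-\psi_j(s)+K_j(s)-K_j(0).\tag{2}$$

It remains to check regularity. Let $b$ be the Frobenius diameter of the prior's support. Pinsker's inequality, applied to the posteriors at times $s<t$, gives
$$m_j(s)-m_j(t)\le\tfrac12b^2\,I(\Sigma;\mathsf Y_t\mid\mathcal F_{j,s})\le\tfrac14b^4(t-s).$$
So $m_j$ is Lipschitz. By part 3 and (2), so are $\psi_j$ and $K_j$. Differentiating (2) proves part 1.

**Part 2.** Condition on $\mathcal F_{j,s}$ and write $\overline\Sigma=\overline\Sigma_{j,s}$. Put
$$\mathsf x=\overline\Sigma^{-1/2}\mathsf z_{j+1},\qquad V=\overline\Sigma^{-1/2}\Sigma\overline\Sigma^{-1/2}.$$
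Then $\mathsf x$ is a finite mixture of the laws $\mathcal N(0,V)$. Gaussian integration by parts gives $\mathbb E[\mathsf x\phi(\mathsf x)]=\mathbb E[V\nabla\phi(\mathsf x)]$. Thus
$$T(\mathsf x)=\mathbb E[V\mid\mathsf x]=\overline\Sigma^{-1/2}\,\overline\Sigma_{j+1,s}\,\overline\Sigma^{-1/2}$$
is a Stein kernel. Since $\overline\Sigma\succeq I$, we have $S^2\le\mathbb E\|\overline\Sigma_{j+1,s}-\overline\Sigma\|_F^2$.

The score of the mixture is $-\mathbb E[V^{-1}\mathsf x\mid\mathsf x]$. By Jensen's inequality,
$$J\le\mathbb E\|(I-V^{-1})\mathsf x\|^2=\mathbb E\|\Sigma^{-1/2}(\Sigma-\overline\Sigma)\overline\Sigma^{-1/2}\|_F^2\le\mathbb E\|\Sigma-\overline\Sigma\|_F^2.$$
Since $\log(1+x)\le\Lambda+e^{-\Lambda}x$ for $x\ge0$, Proposition 3 bounds twice the conditional divergence by $\Lambda S^2+e^{-\Lambda}J$. Averaging over $\mathcal F_{j,s}$ completes the proof. ∎

## Appendix B: Proof of Theorem 1

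Fix a finitely supported prior. Let $R_j(s)$ denote $m_j(s)$ or $\psi_j(s)$, according to the loss. It is nonincreasing in $j$ and $s$. The Bayes risk of the sketch is $R_k(0)$, and that of $\mathcal G_\tau$ is $R_0(\tau^{-2})$. Note that $\Lambda\ge\log4>1$.

### B.1 Smoothing

In part (a), set $s_0=1$ and $M=d^2$. In part (b), set $s_0=0$ and $M=\kappa^2d^2$. Then $R_j(s)\le m_j(s)\le M$ for $s\ge s_0$, as the estimators $\mathsf Y_1$ and $I$ show in the respective cases. Redefine all functions of $s$ on $(-\infty,s_0)$ to equal their values at $s_0$.

Let $\eta\in(0,1/4]$ and $\lambda=\Lambda/\eta$, so that $\lambda\ge1/\eta\ge4$. Define
$$w_c(s)=\frac1{2\lambda}e^{-|s-c|/\lambda},\qquad A_j(c)=\int w_cR_j,\qquad \beta=Me^{-\Lambda}.$$
Each tail of $w_c$ beyond distance $\Lambda\lambda$ has mass $e^{-\Lambda}/2$. Hence
$$R_j(c+\Lambda\lambda)-\beta/2\le A_j(c)\le R_j(c-\Lambda\lambda)+\beta/2.\tag{3}$$
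We have $-A_j'(c)=\int w_c\,(-R_j')$. Also $e^{-\eta}w_c\le w_{c+x}\le e^\eta w_c$ for $0\le x\le1$. So for $0\le h\le1$,
$$he^{-\eta}\big(-A_j'(c)\big)\le A_j(c)-A_j(c+h)\le he^{\eta}\big(-A_j'(c)\big).\tag{4}$$
Finally, integration by parts, $|w_c'|=w_c/\lambda$, and Lemma 1(2) give
$$\Big|\int w_cK_j'\Big|\le\frac1\lambda\int w_cK_j\le\eta\int w_c\Delta_j+\frac\beta4.\tag{5}$$

### B.2 Bayes risks in part (a)

By Lemma 1(1), $\Delta_j\le-\psi_j'+K_j'+M\mathbf 1_{\{s<1\}}$ almost everywhere. Let $c\ge c_0:=1+\Lambda\lambda$. Integrating against $w_c$ and using (5), we obtain
$$\int w_c\Delta_j\le\frac1{1-\eta}\Big(\int w_c\,(-\psi_j')+\frac{3\beta}4\Big)\le\frac1{1-\eta}\int w_c\,(-\psi_j')+\beta.$$
We now use Lemma 1(3). If $R=m$, then $R_j-R_{j+1}=\Delta_j$ and $-\psi_j'\le-R_j'/2$. If $R=\psi$, then $R_j-R_{j+1}\le\Delta_j/2$ and $\psi_j'=R_j'$. In both cases,
$$A_j(c)-A_{j+1}(c)\le\frac{-A_j'(c)}{2(1-\eta)}+\beta.$$

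Take $h=(1+4\eta)/2\le1$. Then $2he^{-\eta}(1-\eta)\ge(1+4\eta)(1-2\eta)\ge1$, so (4) yields
$$A_j(c+h)\le A_{j+1}(c)+\beta\qquad(c\ge c_0).$$
Apply this $k$ times and use (3). With $s^*=c_0+kh+\Lambda\lambda$,
$$R_0(s^*)\le A_k(c_0)+(k+1)\beta\le R_k(1)+\zeta.$$
Here $R_k(1)$ is at most the Bayes risk of the sketch alone. Choosing $\eta=\min\{1/4,\Lambda/\sqrt k\}$ gives
$$2s^*=k+4k\eta+\frac{4\Lambda^2}{\eta}+2\le k+4\Lambda\sqrt k+\max\{4\Lambda\sqrt k,\,16\Lambda^2\}+2\le(\sqrt k+4\Lambda)^2.$$
Thus $s^*\le\tau^{-2}$, and the Bayes risk of $\mathcal G_\tau$ is at most that of the sketch plus $\zeta$.

### B.3 Bayes risks in part (b)

Now $\Delta_j\ge-\psi_j'+K_j'$ almost everywhere on $\mathbb R$. By (5), for every $c$,
$$(1+\eta)\int w_c\Delta_j\ge\int w_c\,(-\psi_j')-\beta/4.$$
The lower bound in Lemma 1(3) gives, for either loss,
$$A_j(c)-A_{j+1}(c)\ge\frac{-A_j'(c)}{2\kappa^2(1+\eta)}-\beta.$$

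Take $h=(1-2\eta)/(2\kappa^2)$. Since $(1-2\eta)e^\eta(1+\eta)\le1$, inequality (4) yields $A_{j+1}(c)\le A_j(c+h)+\beta$. Start at $c=-\Lambda\lambda$, iterate, and use (3) at both ends:
$$R_k(0)\le R_0(kh-2\Lambda\lambda)+(k+1)\beta.$$
Choose $\eta=\kappa\Lambda/\sqrt k$, which is below $1/6$ because $k_->0$. Then $kh-2\Lambda\lambda=k_-/(2\kappa^2)=\tau^{-2}$ and $(k+1)\beta=\kappa^2\zeta$.

### B.4 One estimator for all datasets

Let $r(\Sigma)$ be the right side of the inequality to be proved, and discard all $\Sigma$ with $r(\Sigma)=\infty$. We have shown that, under every finitely supported prior $\pi$, the release on the left side has Bayes risk at most $\int r\,d\pi$.

Fix a finite parameter set $\mathcal T$ and $\epsilon>0$. Consider the vectors in $\mathbb R^{\mathcal T}$ that bound the risks of some randomized estimator. They form a nonempty, convex, upward closed set. If this set missed $(r(\Sigma)+\epsilon)_{\Sigma\in\mathcal T}$, a separating hyperplane would give a prior with Bayes risk at least $\int r\,d\pi+\epsilon$. So some estimator has risk at most $r+\epsilon$ on $\mathcal T$.

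Both losses are continuous and tend to infinity as $\widehat\Sigma$ leaves compact subsets of its domain. Adjoin a point at infinity with infinite loss. For a dominated family, randomized rules with values in a compact metric space form a weakly compact set, on which these risks are lower semicontinuous (Le Cam, 1955).

The closed sets of rules with risk at most $r(\Sigma)+\epsilon$ at $\Sigma$, indexed by $(\Sigma,\epsilon)$, have the finite intersection property. They therefore contain a common rule. Its risks are finite, so it almost surely avoids the adjoined point. ∎

## Appendix C: Proof of Proposition 4

Let $\mathsf v\sim\mathcal N(0,I/d)$ and $X^\top X=L\mathsf v\mathsf v^\top$, with $L=2000$. Enough parallel rows realize this Gram matrix within the row bound.

Given $\mathsf Y=\mathcal G_\tau(X)-I$, the posterior density of $\mathsf v$ is proportional to
$$\exp\Big(-\frac d2\|v\|^2+\frac L{\tau^2}v^\top\mathsf Yv-\frac{L^2}{2\tau^2}\|v\|^4\Big).$$
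For large $d$, we have $\|\mathsf Y\|\le2L+2\tau\sqrt d$ with probability at least $0.99$. If $\tau\sqrt d\ge10L$, this implies $2L\|\mathsf Y\|/\tau^2\le d/2$. The posterior is then even and $(d/2)$-strongly log-concave. By the Brascamp–Lieb variance inequality, $\mathbb E[\mathsf v\mathsf v^\top\mid\mathsf Y]\preceq2I/d$. Markov's inequality now shows that every unit vector $\mathsf u$ computed from $\mathsf Y$ satisfies
$$\Pr\big(d\langle\mathsf u,\mathsf v\rangle^2\ge20\big)\le0.11.$$

For the true sketch, take $\mathsf u=\mathsf z_1/\|\mathsf z_1\|$. Given $\mathsf v$, the variable $\langle\mathsf z_1,\mathsf v\rangle$ is centered Gaussian with variance $\|\mathsf v\|^2+L\|\mathsf v\|^4$. Also $\|\mathsf v\|\to1$ and $\|\mathsf z_1\|^2/d\to1$ in probability. So $d\langle\mathsf u,\mathsf v\rangle^2$ converges in law to $(1+L)\chi_1^2$, and the same event has probability at least $0.9$ for large $d$.

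Apply this rule to the output of $\mathcal K$. The total variation distance, averaged over $\mathsf v$, must be at least $0.79$. ∎

## Appendix D: Proof of Theorem 2

Privacy follows from (1) and post-processing. Below, constants depend only on $\nu$, and $k$ is large. Put $a=1/k$ and $\tau^2=2a$, and write $\mathsf W=\Sigma+\mathsf N$ with $\Sigma\succeq I$. Let $B$ and $\mathsf N_1$ be the leading $d\times d$ blocks of $\Sigma$ and $\mathsf N$. Define
$$R=(B+\mathsf N_1+\widehat rI)^{-1},\qquad t=a\operatorname{tr}B^{-2}\le d/k\le1-\nu.$$

### D.1 The resolvent

**Lemma 2.** *With probability at least $1-Ce^{-ck}$, we have $\|\mathsf N\|+\|R\|\le C$ and $1+a\operatorname{tr}R^2\le(1-t)^{-1}+Ck^{-1/4}$.*

*Proof.* The bound on $\|\mathsf N\|$ is standard. Put $x_0=\nu/4$ and $\varrho(x)=x+a\operatorname{tr}(B+xI)^{-1}$. On $[-x_0,\infty)$ we have $\nu/2\le\varrho'\le1$ and $|\varrho''|\le C$. Also $\varrho'(0)=1-t$.

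*A spectral gap.* For unit vectors $u,u'$, the variance of $u^\top\mathsf N_1u-u'^\top\mathsf N_1u'$ is at most $4a\|u-u'\|^2$. Let $\mathsf g\sim\mathcal N(0,I)$. The Sudakov–Fernique inequality gives
$$-\mathbb E\lambda_{\min}(B+\mathsf N_1)\le\mathbb E\max_{u\in\mathbb R^d}\big[2\sqrt a\,\mathsf g^\top u-u^\top(B-x_0I)u\big]-x_0=\varrho(-x_0).$$
So $\omega=\lambda_{\min}(B+\mathsf N_1)+\varrho(-x_0)$ has nonnegative mean. It is concave and $1$-Lipschitz in $\mathsf N_1$.

Set $b=\nu x_0/16$ and $\chi=\min\{1,(2+\omega/b)_+\}$. This weight is log-concave and $C$-Lipschitz. By Gaussian concentration, it equals $1$ with probability at least $1-e^{-ck}$. On its support, $B+\mathsf N_1+rI\succeq2bI$ for all $r\ge r_1:=\varrho(-x_0/2)$.

*The trace equation.* Let $\mathbb E_\chi$ denote expectation under the law of $\mathsf N_1$ reweighted by $\chi$. This law is $(k/2)$-strongly log-concave. For $r\ge r_1$, put $R_r=(B+\mathsf N_1+rI)^{-1}$ and $\Phi(r)=r-a\operatorname{tr}R_r$.

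As a function of $\mathsf N_1$, $\ \Phi(r)$ has gradient norm $a\|R_r^2\|_F=O(k^{-1/2})$. With $x(r)=\mathbb E_\chi\Phi(r)$, it follows that
$$\Pr\nolimits_\chi\big(|\Phi(r)-x(r)|>u\big)\le2e^{-ck^2u^2}.\tag{6}$$
Gaussian integration by parts gives
$$\mathbb E[\chi\,\mathsf N_1R_r]=-a\,\mathbb E\big[\chi\,\big((\operatorname{tr}R_r)R_r+R_r^2\big)\big]+2a\,\mathbb E[(\nabla\chi)R_r].$$
Together with (6), this yields $(B+x(r)I)\,\mathbb E_\chi R_r=I+O(1/k)$ in operator norm. If $x(r)\ge-x_0$, we multiply by $(B+x(r)I)^{-1}$ and take traces to get
$$\varrho(x(r))=r+O(1/k).$$
This excludes $x(r)=-x_0$ for $r\ge r_1$. Since $x(r)$ is continuous and tends to infinity with $r$, we have $x(r)>-x_0$ throughout. Therefore $x(\varrho(y))=y+O(1/k)$ for $y\ge-x_0/2$.

*The root.* Let $h=k^{-1/4}$. By (6), with probability at least $1-Ce^{-ck}$,
$$\chi=1,\qquad\Phi(\varrho(0))=O(h^2),\qquad\Phi(\varrho(-h))=-h+O(h^2).$$
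The function $\Phi$ is concave with slope $1+a\operatorname{tr}R_r^2\ge1$. Its root is therefore $\widehat r=\varrho(0)+O(h^2)>r_1$, which gives $\|R\|\le C$. By concavity,
$$1+a\operatorname{tr}R^2\le\frac{-\Phi(\varrho(-h))}{\widehat r-\varrho(-h)}=\frac{h+O(h^2)}{(1-t)h+O(h^2)}.\qquad∎$$

### D.2 Bias and variance

Let $\theta=B^{-1}X^\top Y$ and $e=\widehat\theta-\theta$. Put $w=(\widehat\theta,-1)$ and $w_0=(\theta,-1)$. We pad $d$-dimensional vectors and matrices with zeros when needed.

If $\widehat r>\|\mathsf N\|$, then $R\preceq I$ and so $\widehat r\le1$. Hence we always have
$$\widehat r\le1+\|\mathsf N\|,\qquad\|R\|\le k\widehat r,\qquad e=-R(\mathsf N+\widehat rI)w_0.$$
These polynomial bounds justify integration by parts below and make the exceptional event of Lemma 2 negligible. Outside that event, $\|w\|\le C\|w_0\|$.

Differentiate with respect to $\mathsf N$ in a symmetric direction $E$. With $P=aR^2/(1+a\operatorname{tr}R^2)$, which satisfies $0\preceq P\preceq I$,
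$$D\widehat r[E]=-\langle P,E\rangle,\qquad Dw[E]=-REw+\langle P,E\rangle Rw.$$

Fix $q\in\mathbb R^d$ and put $Q=\|q\|^2\|w_0\|^2$. Define $\mathcal Jx=(qx^\top+xq^\top)/2$, the matrix field $U=\mathcal Jw$, and
$$\mathcal D=\langle U,\mathsf N\rangle-\tau^2\operatorname{tr}(DU).$$
The first- and second-order Gaussian integration by parts formulas are
$$\mathbb E\,\mathcal D=0,\qquad\mathbb E\,\mathcal D^2=\tau^2\,\mathbb E\|U\|_F^2+\tau^4\,\mathbb E\operatorname{tr}\big((DU)^2\big).\tag{7}$$
By cyclicity, both traces may be computed with $Dw\circ\mathcal J$ in place of $DU=\mathcal J\circ Dw$. We have
$$Dw\circ\mathcal J=-\tfrac12(q^\top w)R-\tfrac12Rqw^\top+Rwq^\top P.\tag{8}$$
The normal equations say $q^\top Be+q^\top\mathsf Nw+\widehat r\,q^\top w=0$. Since $\widehat r=a\operatorname{tr}R$, the ridge cancels the leading trace term from (8). This leaves
$$q^\top Be=-\mathcal D+a\,q^\top(I-2P)Rw.$$
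The last term has $L^2$ norm $O(\sqrt Q/k)$. In particular,
$$|\mathbb E\,q^\top Be|\le C\sqrt Q/k.\tag{9}$$

The last two terms in (8) have nuclear norm $O(\|R\|\|q\|\|w\|)$. So (7) gives
$$\mathbb E\,\mathcal D^2\le a\,\mathbb E\big[\|q\|^2\|w\|^2+(1+a\operatorname{tr}R^2)(q^\top w)^2\big]+CQ/k^2.$$
This implies $\mathbb E(q^\top Be)^2\le CQ/k$. Applying that bound to $B^{-1}q$ shows that $\mathbb E(q^\top w)^2=(q^\top w_0)^2+O(Q/\sqrt k)$. Lemma 2 now yields
$$\mathbb E(q^\top Be)^2\le a\Big[\|q\|^2\,\mathbb E\|w\|^2+\frac{(q^\top w_0)^2}{1-t}+Ck^{-1/4}Q\Big].\tag{10}$$

Sum (10) with $q$ ranging over the columns of $B^{-1}$. This gives $\mathbb E\|e\|^2\le t\,\mathbb E\|w\|^2+Ck^{-1/4}\|w_0\|^2$. By (9), $\mathbb E\|w\|^2=(1+O(1/k))\|w_0\|^2+\mathbb E\|e\|^2$. Hence
$$\mathbb E\|w\|^2\le(1+Ck^{-1/4})\,\frac{\|w_0\|^2}{1-t}.$$
Substituting in (10) and using $a/(1-t)\le1/(k-d)$, we obtain
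$$\mathbb E(q^\top Be)^2\le(1+Ck^{-1/4})\,\frac{Q+(q^\top w_0)^2}{k-d}.\tag{11}$$

### D.3 Comparison with the sketch

The sketched rows follow a Gaussian linear model with design covariance $B$, coefficient $\theta$, and noise variance $w_0^\top\Sigma w_0$. So $\theta_{\rm Lin}$ has mean $\theta$ and covariance $(w_0^\top\Sigma w_0)B^{-1}/(k-d-1)$. Since $q^\top\Sigma w_0=0$ and $\Sigma\succeq I$,
$$v:=\operatorname{Var}(q^\top B\theta_{\rm Lin})=\frac{2\|\Sigma^{1/2}(\mathcal Jw_0)\Sigma^{1/2}\|_F^2}{k-d-1}\ge\frac{2\|\mathcal Jw_0\|_F^2}{k-d}=\frac{Q+(q^\top w_0)^2}{k-d}.$$
By (9) and (11), for every real $u$,
$$\mathbb E(u+q^\top Be)^2\le u^2+C|u|\sqrt{v/k}+(1+Ck^{-1/4})v\le(1+C'k^{-1/4})(u^2+v).$$
Take $u=q^\top B(\theta-\theta_0)$, let $Bq$ range over the columns of $H^{1/2}$, and sum. ∎

## Appendix E: Proof of Theorem 3

The construction is linear in $f$, so it suffices to treat scalar $f$. By Wick's formula, $F(\Sigma)=\mathbb E_\Sigma f$ is a polynomial of degree at most $m$. Let $g=e^{-\tau^2\triangle/2}F$, where $\triangle$ is the Laplacian on symmetric matrices. The series terminates. The Hermite expansion gives
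$$\mathbb E\,g(\Sigma+\tau\mathsf G)=F(\Sigma),\qquad\operatorname{Var}g(\Sigma+\tau\mathsf G)=\sum_{p=1}^m\frac{\tau^{2p}}{p!}\|\nabla^pF(\Sigma)\|_F^2.$$

Fix $\Sigma\succeq I$. Put $\widetilde f(Z)=f(Z\Sigma^{1/2})$ and $\widetilde F(V)=F(\Sigma^{1/2}V\Sigma^{1/2})$. Then $\|\nabla^pF(\Sigma)\|_F\le\|\nabla^p\widetilde F(I)\|_F$. Let $T_{2p}=\mathbb E\,\nabla^{2p}\widetilde f(\mathsf Z)$ for $\mathsf Z\sim\mathcal N(0,I_{k\times d})$. Another Hermite expansion gives
$$\operatorname{Var}_\Sigma f\ge\sum_{p=1}^m\frac{\|T_{2p}\|_F^2}{(2p)!}.$$

Let $A$ be a symmetric $p$-tensor over the symmetric matrices, with $\|A\|_F=1$. The heat equation for Gaussian densities gives
$$\langle\nabla^p\widetilde F(I),A\rangle=2^{-p}\langle T_{2p},\,I_k^{\otimes p}\otimes A\rangle.$$
Since $T_{2p}$ is symmetric, we may symmetrize $I_k^{\otimes p}\otimes A$. The result is an average of copies of that tensor, indexed by the $(2p-1)!!$ pairings of its $2p$ slots.

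Two copies have inner product at most $k^c$, where $c$ counts the cycles in the union of their pairings. Indeed, the row indices contribute $k^c$, and the column indices contribute at most $1$ by Cauchy–Schwarz. With one pairing fixed, Wick's formula shows that the sum of $k^c$ over the other is
$$\mathbb E(\chi_k^2)^p=\prod_{i=0}^{p-1}(k+2i)\le(k+p-1)^p.$$
So the symmetrized tensor has squared norm at most $(k+p-1)^p/(2p-1)!!$. Using $(2p)!=2^pp!\,(2p-1)!!$, we conclude that
$$\frac{\tau^{2p}}{p!}\|\nabla^pF(\Sigma)\|_F^2\le\Big(\frac{\tau^2(k+p-1)}2\Big)^p\,\frac{\|T_{2p}\|_F^2}{(2p)!}\le\frac{\|T_{2p}\|_F^2}{(2p)!}.$$
Summing over $p\le m$ proves the theorem. ∎
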